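# Approximation and Switching Limits for Adversarial Observability in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fotiadis and Topcu showed that one semidefinite program (SDP) finds the feedback gain that minimizes the trace of an adversary's observability Gramian under a linear-quadratic performance budget. We determine how far this design can be improved when the trace is replaced by any symmetric norm of the Gramian's eigenvalues, or by a Schatten quasi-norm. The answer depends on one number, the distortion $D$ of the metric relative to the trace, which is $n^{|1-1/q|}$ for the Schatten-$q$ metric on $n$ states. As $D$ grows, the SDP gain is within a factor $(1/4+o(1))D$ of every feasible linear policy. The constant is sharp: on some single-input, single-output plants, switching gains outperform every static gain by that factor. Finally, unless P = NP, no polynomial-time algorithm comes within $Dn^{-\theta}$ of the best static gain, for any fixed $\theta>0$. The SDP thus has the best achievable approximation exponent for all of these metrics at once. The trace of the inverse Gramian is outside the class considered.

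## I. Introduction

An observer who tracks an aircraft or a satellite learns some directions of its state better than others. The eigenvalues of the closed-loop observability Gramian measure this exposure, and the threat decides how they should be aggregated. The largest eigenvalue matters if a single well-observed direction is harmful. A quasi-norm or the mutual information is more suitable if the concern is the number of exposed directions. Such spectral measures have a long history in sensor and actuator selection [1], [2].

One way to reduce exposure is to keep changing the control mode, as in moving target defense [3]. Fotiadis and Topcu [4] avoid switching and design a single gain under a hard bound on the performance loss. They minimize the trace of the Gramian exactly with an SDP, treat the trace of its inverse with a local method, and bound both optimal values from below. Their work raises two questions. How far does the exact solution extend to other metrics? And how much is lost by committing to one gain?

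Related studies do not answer these questions. Multiobjective quadratic control is convex over dynamic controllers [5], and a common Lyapunov function gives tractable sufficient conditions for mixed specifications [6]. On the negative side, stabilization with bounded gains is NP-hard [7]. Unrestricted static output feedback stabilization was recently proved NP-hard as well [8], [9]. Those reductions restrict the gain or the available measurements. Here the operator measures the full state, and a feasible gain is always known. We are not aware of an earlier approximation threshold for this problem.

We answer both questions for a class of metrics that contains all symmetric norms and all Schatten quasi-norms. Theorems 1 and 2 show that the worst-case advantage of switching is asymptotically one quarter of the metric's distortion. Theorem 3 shows that, unless P = NP, the guarantee of the SDP cannot be improved by any fixed power of $n$. This holds with a single adversarial sensor, and even if the algorithm may exceed the budget by any constant factor. For the largest eigenvalue, the SDP achieves the ratio $(1+\sqrt n)^2/4$, whereas $n^{1-\theta}$ is NP-hard.

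Our reduction places subsystems at widely separated frequencies, a device also used in [8], [9]. We combine it with initial conditions that are correlated across frequencies. A static gain can barely exploit these correlations, yet they shape the spectrum of the Gramian. The conclusion that one SDP is optimal for a whole class resembles Raghavendra's theorem for constraint satisfaction [10], but the proofs are unrelated.

*Notation:* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $X^\dagger$ for the conjugate transpose. Powers, quotients and inequalities of vectors are entrywise. The vector $\mathbf 1_k$ consists of $k$ ones. Vectors are padded with zeros when needed.

## II. Problem Formulation

Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=x_0\sim\mathcal N(0,V),$$
where $x(t)\in\mathbb R^n$. The operator measures $x$ and the adversary measures $y$.

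### A. Operator and Adversary Models

Performance is measured by $J_s=\mathbb E\int_0^\infty(x^{\rm T}Qx+u^{\rm T}Ru)\,{\rm d}t$.

**Assumption 1.** The pair $(A,B)$ is controllable, and $Q,R,V\succ0$.

Let $P^\star$ be the stabilizing Riccati solution, $K^\star=-R^{-1}B^{\rm T}P^\star$, and $A_\star=A+BK^\star$. A *linear policy* $\pi$ is an input $u(t)=U(t)x_0$ with deterministic $U$ and finite cost. Its state response is $x(t)=\Phi(t)x_0$. This includes stabilizing static gains and linear dynamic controllers started at rest. It also includes *switching gains* $u=K(t)x$, where $K(t)$ changes at finitely many preset times.

The *loss* of a policy is $\Delta(\pi)=J_s(\pi)-{\rm tr}(P^\star V)$. Given $\lambda>0$, the policy is *feasible* if $\Delta(\pi)\le\lambda$. With $v=u-K^\star x$, completing the square gives
$$\dot x=A_\star x+Bv,\qquad \Delta(\pi)=\mathbb E\int_0^\infty v^{\rm T}Rv\,{\rm d}t.\tag{1}$$

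The adversary's Gramian is $W=\int_0^\infty\Phi^{\rm T}C^{\rm T}C\Phi\,{\rm d}t$. We denote by $\sigma(\pi)$ the eigenvalues of $\Sigma=V^{1/2}WV^{1/2}$ in decreasing order. Their sum is the objective ${\rm tr}(WV)$ of [4].

The following standard fact lets us specify examples directly in the form (1).

**Lemma 1.** Let $A_\star$ be Hurwitz, $(A_\star,B)$ controllable, and $R\succ0$. Then there are $A$ and $Q\succ0$ such that $(A,B)$ is controllable and $A+BK^\star=A_\star$. For rational data, they can be computed in polynomial time.

*Proof.* Solve $A_\star^{\rm T}P_1+P_1A_\star=-I$. Choose $p>0$ with $p\|P_1BR^{-1}B^{\rm T}P_1\|\le1/2$, and set
$$P=pP_1,\qquad A=A_\star+BR^{-1}B^{\rm T}P,\qquad Q=pI-PBR^{-1}B^{\rm T}P\succ0.$$
Substitution shows that $P$ is the stabilizing Riccati solution. Feedback preserves controllability. ∎

### B. Operator's Control Design Problem

Fix $r\in(0,1]$. A *metric of order $r$* is a function $F(\sigma)=\mathsf g(\sigma^r)^{1/r}$ on $\mathbb R^n_{\ge0}$, where $\mathsf g$ is a norm invariant under permutations and sign changes. Such an $F$ is monotone and positively homogeneous, and
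$$F(a+b)^r\le F(a)^r+F(b)^r.\tag{2}$$
Its *distortion* is
$$D(F)=\max\Big\{F(b)/F(a):\ a,b\ge0,\ \textstyle\sum_i a_i=\sum_i b_i=1\Big\}.$$

**Remark 1.** The Schatten metric $F(\sigma)=\|\sigma\|_q$, $0<q\le\infty$, has order $\min\{1,q\}$ and distortion $n^{|1-1/q|}$. Only multiples of the trace have distortion one.

**Problem 1.** Minimize $F(\sigma(K))$ over feasible static gains $K$.

We denote the infimum by $J_F(\lambda)$. When $F$ is the trace, an optimal gain is obtained from the SDP in [4, Theorem 2]. We call this gain $K_1$.

## III. Static and Switching Gain Trade-offs

In this section, we bound the suboptimality of $K_1$ among all linear policies. We then show that no choice of static gain has an asymptotically better guarantee.

### A. A Guarantee for the SDP Gain

**Theorem 1.** Let $F$ have order $r$ and distortion $D$. For every feasible linear policy $\pi$, we have $\sum_i\sigma_i(K_1)\le\sum_i\sigma_i(\pi)$ and
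$$F(\sigma(K_1))\le\tfrac14(1+\sqrt D)(1+D^{r/2})^{1/r}\,F(\sigma(\pi)).\tag{3}$$

*Proof.* We begin with the usual second-moment argument. Let
$$S=\int_0^\infty\Phi V\Phi^{\rm T}{\rm d}t\succ0,\qquad X=\int_0^\infty UV\Phi^{\rm T}{\rm d}t,\qquad K=XS^{-1}.$$
Since $\Phi$ and $\dot\Phi$ are square integrable, $\Phi(t)\to0$. Integrating the derivative of $\Phi V\Phi^{\rm T}$ gives
$$(A+BK)S+S(A+BK)^{\rm T}+V=0.$$
Thus $K$ is stabilizing, and it has the same state cost and the same Gramian trace ${\rm tr}(CSC^{\rm T})$ as $\pi$. Its input cost is no larger, because
$$\int_0^\infty UVU^{\rm T}{\rm d}t-KSK^{\rm T}=\int_0^\infty(U-K\Phi)V(U-K\Phi)^{\rm T}{\rm d}t\succeq0.$$
Hence $K$ is feasible, which proves the first claim.

Next, let $Y_\pi:\mathbb R^n\to L^2$ map $\xi$ to $C\Phi(\cdot)V^{1/2}\xi$. Its singular values are $\sigma(\pi)^{1/2}$. The map $Y_\pi$ is affine in $U$, and the feasible $U$ form a convex set. By the first claim, $Y_{K_1}$ has the least Hilbert–Schmidt norm in the image of this set. Therefore
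$$\langle Y_\pi,Y_{K_1}\rangle\ge\langle Y_{K_1},Y_{K_1}\rangle.$$
Put $\alpha=\sigma(\pi)^{1/2}$ and $\beta=\sigma(K_1)^{1/2}$. Von Neumann's trace inequality [11] bounds the left side by $\alpha^{\rm T}\beta$, so $\alpha^{\rm T}\beta\ge\|\beta\|^2$.

The vector $w=2\beta-\alpha$ therefore satisfies $\|w\|\le\|\alpha\|$, which implies $F(w^2)\le DF(\alpha^2)$. Entrywise,
$$4\beta^2=(\alpha+w)^2\le(1+\sqrt D)\alpha^2+(1+1/\sqrt D)w^2.$$
Applying (2) yields
$$\big(4F(\beta^2)\big)^r\le\big[(1+\sqrt D)^r+(D+\sqrt D)^r\big]F(\alpha^2)^r,$$
which is (3). ∎

For norms, the factor in (3) is $(1+\sqrt D)^2/4$. For any fixed $r$, it is $(1/4+o(1))D$ as $D\to\infty$.

### B. A Matching Lower Bound

The proof above used only one relation between the two spectra, namely $\alpha^{\rm T}\beta\ge\|\beta\|^2$. The next lemma shows that, up to one state, nothing more can be used.

**Lemma 2.** Let $n\ge2$, and let $\alpha,\beta\in\mathbb R^{n-1}$ satisfy $\alpha\ge0$, $\beta>0$ and $\alpha^{\rm T}\beta>\|\beta\|^2$. Let $0<\rho<F(\beta^2)/F(\alpha^2)$. There is a single-input, single-output instance with $n$ states, satisfying Assumption 1, and a feasible switching gain $\pi$ such that
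$$J_F(\lambda)>\rho F(\sigma(\pi)).$$

*Proof.* Let $c=\mathbf 1_{n-1}$. Let $N$ be lower triangular, with $-1/2$ on the diagonal and $-1$ everywhere below it. This is the classical Laguerre network. Since $N+N^{\rm T}=-cc^{\rm T}$, the map $z_0\mapsto c^{\rm T}e^{Nt}z_0$ is an isometry into $L^2$.

Using Lemma 1, take $x=(z,y)$, $R=1$, and
$$\dot z=Nz+\kappa e_1v,\qquad \dot y=\omega(c^{\rm T}z+v-y),\qquad V={\rm diag}(\beta^2,\sqrt\omega).$$
Because $\alpha^{\rm T}\beta>\|\beta\|^2$, we can fix a small $\tau\in(0,1)$ with
$$\|\beta-\tau\alpha\|^2<(1-\tau)^2\|\beta\|^2=:\lambda.$$
We first analyze $\kappa=0$ as $\omega\to\infty$, and restore controllability at the end. Write $\|f\|_2^2=\mathbb E\int_0^\infty f^2{\rm d}t$. Let $\mathcal H_p$ be the filter $p/(s+p)$. It is a contraction, and it converges strongly to the identity as $p\to\infty$.

*Static gains.* Consider a feasible gain $v=k^{\rm T}z+k_yy$. Then $\dot y=p(\ell^{\rm T}z-y)$, where $p=\omega(1-k_y)>0$ and $\ell=\omega(c+k)/p$. The response to $y(0)$ alone has loss
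$$(1-p/\omega)^2\frac{\sqrt\omega}{2p}\le\lambda.$$
Hence $p\ge\min\{\omega/2,\sqrt\omega/(8\lambda)\}$, so $p\to\infty$ uniformly over feasible gains.

The response to $z(0)$ alone satisfies $y=\mathcal H_p(\ell^{\rm T}z)=\mathcal H_\omega(c^{\rm T}z+v)$. Thus
$$\|\mathcal H_p(\ell^{\rm T}z)-\mathcal H_\omega(c^{\rm T}z)\|_2\le\sqrt\lambda.$$
The processes $\ell^{\rm T}z$ form a fixed finite-dimensional space, on which strong convergence is convergence in operator norm. Consequently, $\ell$ is bounded and, uniformly over feasible gains,
$$\|y-\ell^{\rm T}z\|_2=o(1),\qquad \|(\ell-c)^{\rm T}z\|_2^2\le\lambda+o(1).$$

Since $(N,c^{\rm T})$ is observable, $\ell^{\rm T}=c^{\rm T}T$ for some polynomial $T$ in $N$. The matrix $T$ commutes with $N$ and is triangular with a constant diagonal entry $t_0$. By the isometry,
$$(t_0-1)^2\|\beta\|^2\le\|(T-I){\rm diag}(\beta)\|_F^2\le\lambda+o(1).$$
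Hence $t_0\ge\tau-o(1)$.

Up to $o(1)$, the leading $(n-1)\times(n-1)$ block of $\Sigma$ is the Gram matrix of $T\,{\rm diag}(\beta)$, a matrix with eigenvalues $t_0\beta_i$. By Weyl's majorant theorem, the $2r$-th powers of the singular values of a matrix weakly majorize those of the moduli of its eigenvalues. Symmetric norms are monotone under weak majorization [11]. Together with eigenvalue interlacing, these facts give
$$J_F(\lambda)\ge\tau^2F(\beta^2)-o(1).\tag{4}$$

*A switching gain.* Let $T_1=\tau\,{\rm diag}(\alpha/\beta)$, and set $v=k(t)^{\rm T}z$ with
$$k(t)^{\rm T}=c^{\rm T}e^{Nt}(T_1-I)e^{-Nt}.$$
The loss is $\|\tau\alpha-\beta\|^2<\lambda$, and $c^{\rm T}z+v=c^{\rm T}e^{Nt}T_1z(0)$. Truncate $k$ to a long finite interval and approximate it there by a step function. This changes $v$ arbitrarily little, independently of $\omega$, and gives a switching gain $\pi$ with loss below $\lambda$.

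As $\omega\to\infty$, the response of $y$ to $z(0)$ tends to $c^{\rm T}z+v$. The response to $y(0)$ has energy $1/(2\sqrt\omega)\to0$. Hence $F(\sigma(\pi))$ can be made arbitrarily close to $\tau^2F(\alpha^2)$. By (4), we can fix $\pi$ and $\omega>1$ so that $J_F(\lambda)>\rho F(\sigma(\pi))$ at $\kappa=0$.

*Controllability.* Up to scale, the left eigenvectors of $A_\star$ are $(e_1^{\rm T},0)$ and one vector $(\xi^{\rm T},1)$. Their products with $B$ are $\kappa$ and $\kappa\xi_1+\omega$. So the system is controllable for small $\kappa>0$. The loss and Gramian of $\pi$ are continuous in $\kappa$. It remains to show that $J_F(\lambda)$ is lower semicontinuous at $\kappa=0$.

Take $\kappa_j\to0$ and feasible gains $v=G_jx$. Let $S_j=\mathbb E\int_0^\infty xx^{\rm T}{\rm d}t$ and $X_j=G_jS_j$. The $S_j$ are bounded by (1), since $A_\star$ is Hurwitz. By Cauchy–Schwarz, $X_j^{\rm T}X_j\preceq\lambda S_j$. Any limit point $(S,X)$ satisfies this inequality and
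$$A_\star S+BX+(A_\star S+BX)^{\rm T}+V=0.$$
If $S\xi=0$, then $X\xi=0$, and so $\xi^{\rm T}V\xi=0$. Thus $S\succ0$. Along the subsequence, $G_j$ converges to $XS^{-1}$, which is stabilizing and feasible at $\kappa=0$. The Gramians converge as well, which completes the proof. ∎

**Theorem 2.** Let $n\ge2$, and let $F$ have order $r$ and distortion $D$. Let $\rho^\star$ be the supremum of $J_F(\lambda)/F(\sigma(\pi))$ over single-input, single-output instances with $n$ states and $C\ne0$, and over feasible switching gains $\pi$. Then
$$\tfrac14(1-1/n)^{1+1/r}D\ \le\ \rho^\star\ \le\ \tfrac14(1+\sqrt D)(1+D^{r/2})^{1/r}.$$
For the largest eigenvalue, $\frac14(1+\sqrt{n-1})^2\le\rho^\star\le\frac14(1+\sqrt n)^2$.

*Proof.* The upper bounds follow from Theorem 1. By Lemma 2 and a small perturbation, $\rho^\star\ge F(\beta^2)/F(\alpha^2)$ for all nonzero $\alpha,\beta\in\mathbb R^{n-1}_{\ge0}$ with $\alpha^{\rm T}\beta\ge\|\beta\|^2$.

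Let $a^\circ,b^\circ$ attain the distortion. Delete the smallest entry of each and rescale to unit sum, obtaining $a,b\in\mathbb R^{n-1}$. Then $F(a)\le F(a^\circ)/(1-1/n)$.

The $n$ vectors obtained by zeroing one entry of $(b^\circ)^r$ sum to $(n-1)(b^\circ)^r$. Among them, zeroing the smallest entry gives the largest norm. Hence $F(b)\ge(1-1/n)^{1/r}F(b^\circ)$.

Now take $\alpha=\sqrt a$ and $\beta=(\sqrt a+\sqrt b)/2$. Then $\alpha^{\rm T}\beta=\|\beta\|^2$ and $\beta^2\ge b/4$, which proves the general bound. For the largest eigenvalue, take $\alpha=\mathbf 1_{n-1}$ and $\beta=(\alpha+\sqrt{n-1}\,e_1)/2$. ∎

Thus switching offers nothing for the trace, but it can improve the largest eigenvalue by a factor of about $n/4$. By Theorem 1, controller memory does not raise this worst-case advantage asymptotically.

## IV. Algorithmic Limits for Problem 1

Theorem 2 leaves open whether an efficient algorithm could approach the best *static* gain. We rule this out by a reduction from 3SAT. We first build a small system in which one state can be hidden cheaply only if a formula is satisfiable. We then replicate it.

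### A. Hiding a Single State

We start with an a priori bound on the gain.

**Lemma 3.** Let $X_\star\in\mathbb C^{m\times m}$ satisfy $-3I\preceq X_\star+X_\star^\dagger\preceq-I$. Let $X=X_\star+G$ be Hurwitz, and put $E=\int_0^\infty\|Ge^{Xt}\|_F^2{\rm d}t$. Then
$$\|G\|\le2E+\sqrt{3E},\qquad \int_0^\infty\|e^{Xt}\|_F^2{\rm d}t\le2m+4E.$$

*Proof.* The solution $P\succeq0$ of $X^\dagger P+PX+G^\dagger G=0$ has trace $E$. Taking the trace of this equation gives $\|G\|^2\le E(3+2\|G\|)$, which implies the first bound. Along $\dot x=Xx$,
$$\tfrac{\rm d}{{\rm d}t}\|x\|^2\le-\tfrac12\|x\|^2+2\|Gx\|^2.$$
Integrating, and summing over an orthonormal basis of initial states, gives the second. ∎

Consider a formula with $M$ clauses of three literals each. Index the literal occurrences by $o=(c,j)$, where $1\le c\le M$ and $j\in\{-1,0,1\}$. We use one complex coordinate per occurrence, a hidden coordinate $h$, and a measured coordinate $y$. Set
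$$d=3M+2,\qquad L=2\cdot10^4d^2,\qquad \eta=L^{-1},\qquad \varepsilon=L^{-11},\qquad \lambda_0=\varepsilon^2\eta d.$$
Let $f_c=\sum_je_{(c,j)}$. Let $\mathcal G$ contain the vector $e_o+e_{o'}$ for each pair of occurrences whose literals negate each other. Define
$$R_0=\eta I+e_ye_y^{\rm T}+\sum_{g\in\mathcal G}gg^{\rm T},\qquad V_0=\eta I+e_he_h^{\rm T}+\sum_cf_cf_c^{\rm T}.$$
Note that $\eta I\preceq V_0\preceq4I$.

Let $\Lambda=-I+{\rm i}\Theta$, where $\Theta$ is diagonal with
$$\Theta_h=0,\qquad \Theta_{(c,j)}=2c+jL^{-2},\qquad \Theta_y=2M+2.$$
With $f=\sum_cf_c$, the nominal closed loop is
$$X_\star=\Lambda+\varepsilon Z_\star,\qquad Z_\star=\tfrac12fe_h^{\rm T}+\tfrac13e_yf^{\rm T}.$$
Since $\|Z_\star\|\le d$, it satisfies the hypothesis of Lemma 3. For Hurwitz $X\in\mathbb C^{d\times d}$, define $S_0(X)$, $W_0(X)$ and $\Delta_0(X)$ by
$$XS_0+S_0X^\dagger+V_0=0,\qquad X^\dagger W_0+W_0X+e_ye_y^{\rm T}=0,$$
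$$\Delta_0={\rm tr}\big(R_0(X-X_\star)S_0(X-X_\star)^\dagger\big).$$

**Lemma 4.** The following statements hold.

1. If the formula is satisfiable, some $X$ satisfies $X+X^\dagger\preceq-I$, $\Delta_0(X)\le\lambda_0$ and $W_0(X)e_h=0$.
2. If it is unsatisfiable, every Hurwitz $X$ with $\Delta_0(X)\le20d\lambda_0$ satisfies $X+X^\dagger\preceq-I$ and $e_h^{\rm T}W_0(X)e_h\ge L^{-56}$.

*Proof.* Write $X=\Lambda+\varepsilon Z$ and $\tilde Z=Z-Z_\star$. Suppose first that $\|Z\|\le L$. Then $X+X^\dagger\preceq-I$. Apart from the offsets $jL^{-2}$, the matrix $\Theta$ commutes with $V_0$. Hence
$$\|XV_0+V_0X^\dagger+2V_0\|\le8L^{-2}+8L^{-10}\le\eta.$$
It follows that $V_0\preceq-(XV_0+V_0X^\dagger)\preceq3V_0$. Integrating along $e^{Xt}$ gives
$$V_0/3\preceq S_0(X)\preceq V_0.\tag{5}$$

To prove item 1, fix a satisfying assignment. Let $a$ be the indicator of the false occurrences, and let $b$ select one true occurrence in each clause. Set $Z=ae_h^{\rm T}+e_yb^{\rm T}$, so that $\|Z\|\le L$. The vector $\tilde a=a-f/2$ is orthogonal to $\mathcal G$, and $\tilde b=b-f/3$ is orthogonal to every $f_c$. By (5),
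$$\Delta_0\le\varepsilon^2\eta(1+\eta)\big(\|\tilde a\|^2+\|\tilde b\|^2\big)=\varepsilon^2\eta(1+\eta)\tfrac{17}{12}M\le\lambda_0.$$
The supports of $a$ and $b$ are disjoint. So the span of $e_h$ and $\{e_o:a_o=1\}$ is invariant under $X$ and orthogonal to $e_y$. Thus $W_0e_h=0$.

To prove item 2, we find a path from $h$ to $y$ and show that its contribution cannot be cancelled. Since $R_0,V_0\succeq\eta I$, the quantity $E$ of Lemma 3 satisfies
$$E\le\Delta_0/\eta^2\le\varepsilon^2L^2/1000.$$
That lemma gives $\|\tilde Z\|\le L/2$, so $\|Z\|\le L$. Now (5) yields
$${\rm tr}(R_0\tilde ZV_0\tilde Z^\dagger)\le60d^2\eta<0.01.$$
This trace dominates each $|g^{\rm T}\tilde Ze_h|^2$ and each $|e_y^{\rm T}\tilde Zf_c|^2$. With $a_o=Z_{oh}$ and $b_o=Z_{yo}$, we obtain
$$|a_o+a_{o'}-1|\le0.1,\qquad \Big|\sum_jb_{(c,j)}-1\Big|\le0.1$$
for every contradictory pair and every clause.

Select in each clause an occurrence with $|b_o|\ge0.3$. Since the formula is unsatisfiable, two selected occurrences contradict each other, and one of them has $|a_o|\ge0.45$. Fix this $o$. It satisfies $|a_ob_o|>1/8$.

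The diagonal entries $\Lambda_m$ are at least $L^{-2}$ apart, and $\|\varepsilon Z\|\le L^{-10}$. By the Bauer–Fike theorem and continuity, $X$ has exactly one eigenvalue $s_m$ within $L^{-10}$ of each $\Lambda_m$. Therefore
$$e_y^{\rm T}e^{Xt}e_h=\sum_mw_me^{s_mt},\qquad w_o=\frac1{2\pi{\rm i}}\oint e_y^{\rm T}(sI-X)^{-1}e_h\,{\rm d}s,$$
where the contour is $|s-\Lambda_o|=L^{-2}/2$.

On this contour, $\Psi=(sI-\Lambda)^{-1}$ has norm $2L^2$. Expand $(sI-X)^{-1}=\sum_{k\ge0}\Psi(\varepsilon Z\Psi)^k$. The terms $k=0,1$ contribute nothing to $w_o$. The term $k=2$ contributes
$$\frac{\varepsilon^2a_ob_o}{(\Lambda_o-\Lambda_y)(\Lambda_o-\Lambda_h)},$$
whose modulus is at least $\varepsilon^2/(8d^2)=2500\varepsilon^2/L$. The remaining terms contribute at most $2(2\varepsilon L^3)^3=16\varepsilon^2/L^2$. Hence $|w_o|\ge\varepsilon^2/L=L^{-23}$.

By Cauchy's determinant formula, as in the proof of Müntz's theorem, the squared $L^2$ distance from $e^{s_ot}$ to the span of the other exponentials is
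$$\frac1{2|{\rm Re}\,s_o|}\prod_{m\ne o}\frac{|s_o-s_m|^2}{|s_o+\bar s_m|^2}\ \ge\ \frac13\prod_{m\ne o}\Big(1+\frac5{|s_o-s_m|^2}\Big)^{-1}.$$
The two other occurrences in the clause of $o$ each give a factor of at least $L^{-4}/21$. Regard $h$ and $y$ as clauses $0$ and $M+1$. For each $k\ge1$, at most six indices are $k$ clauses away from $o$, and they satisfy $|s_o-s_m|\ge1.9k$. Their combined factor is at least
$$\exp\Big(-\sum_{k\ge1}\frac{30}{(1.9k)^2}\Big)\ge e^{-14}.$$
Since $3\cdot21^2e^{14}<L^2$, the squared distance is at least $L^{-10}$. Thus $e_h^{\rm T}W_0e_h\ge|w_o|^2L^{-10}\ge L^{-56}$. ∎

### B. Shaping the Spectrum by Replication

We now run $\nu$ copies of this system at different frequencies. The hidden coordinates are correlated in $k$ groups, and the other coordinates in $l$ groups.

**Proposition 1.** Let $k$ and $l$ divide $\nu$, and let $1/\delta\ge2$ be an integer. In time polynomial in $d$, $\nu$ and $1/\delta$, one can construct a real rational instance with $n=2d\nu$ states, $B=I$ and one output, satisfying Assumption 1, with the following properties.

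1. If the formula is satisfiable, some feasible gain has
$$\sigma(K)\le(5\nu/l)\mathbf 1_{2dl}+5\delta\mathbf 1_n.\tag{6}$$
2. If it is unsatisfiable, every stabilizing gain with $\Delta(K)\le d\lambda$ has
$$\sigma_{\lceil k/2\rceil}(K)\ge L^{-57}\nu/k.\tag{7}$$

*Proof.* Define
$$\Gamma_k=(1-\delta)\,I_k\otimes\mathbf 1_{\nu/k}\mathbf 1_{\nu/k}^{\rm T}+\delta I_\nu.$$
This matrix has unit diagonal. The indicators of its $k$ groups are eigenvectors with a common eigenvalue in $[\nu/(2k),\nu/k]$. All other eigenvalues equal $\delta$.

Split $V_0=V_h+V_v$, where $V_h=(1+\eta)e_he_h^{\rm T}$. Both parts are positive semidefinite, and $V_hV_v=0$. Set
$$\hat A=I_\nu\otimes X_\star+{\rm i}\omega\,{\rm diag}(1,\dots,\nu)\otimes I_d,$$
$$\hat V=\Gamma_k\otimes V_h+\Gamma_l\otimes V_v,\qquad \hat C=\mathbf 1_\nu^{\rm T}\otimes e_y^{\rm T}.$$
The real instance has $B=I$, $R=I_{2\nu}\otimes R_0$, $\lambda=2\nu\lambda_0$, and
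$$A_\star=\begin{bmatrix}{\rm Re}\,\hat A&-{\rm Im}\,\hat A\\ {\rm Im}\,\hat A&{\rm Re}\,\hat A\end{bmatrix},\qquad V=I_2\otimes\hat V,\qquad C=[\hat C\ \ \hat C].$$
Lemma 1 supplies $A$ and $Q$.

Below, $O(1/\omega)$ denotes a term whose norm is at most $1/\omega$ times a fixed polynomial in $n/\delta$. Each such term only needs to be smaller than a fixed inverse polynomial in $n/\delta$. It therefore suffices to take $\omega$ to be a large fixed power of $n/\delta$.

*Decoupling.* Change coordinates by the unitary matrix $\frac1{\sqrt2}\left[\begin{smallmatrix}I&{\rm i}I\\ I&-{\rm i}I\end{smallmatrix}\right]$. Then $A_\star$ becomes the direct sum of $\hat A$ and its complex conjugate, while $R$ and $V$ are unchanged. Index the $d\times d$ blocks by $j=\pm1,\dots,\pm\nu$, according to their frequency $j\omega$. The diagonal blocks of $V$ and $C^\dagger C$ are $V_0$ and $e_ye_y^{\rm T}$.

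Let $K$ be stabilizing with $\Delta(K)\le d\lambda$, and let $G$ represent $K-K^\star$ in the new coordinates. Write the closed loop as ${\rm i}\omega\,{\rm diag}(jI_d)+H$, so that $H_{jj}=X_\star+G_{jj}$ for $j>0$. Since $R\succeq\eta I$ and $V\succeq\eta\delta I$, Lemma 3 applies with
$$E\le d\lambda/(\eta^2\delta)\le\nu/\delta.$$
Hence $G$, $H$, $W$ and $S=\mathbb E\int_0^\infty xx^\dagger{\rm d}t$ are bounded by a polynomial in $n/\delta$, independently of $\omega$.

In the Lyapunov equations for $S$ and $W$, the $(j,j')$ block is multiplied by $\pm{\rm i}\omega(j-j')$, and all other terms are polynomially bounded. Thus the off-diagonal blocks of $S$ and $W$ are $O(1/\omega)$. The diagonal blocks then satisfy
$$H_{jj}S_{jj}+S_{jj}H_{jj}^\dagger+V_0=O(1/\omega),\tag{8}$$
$$H_{jj}^\dagger W_{jj}+W_{jj}H_{jj}+e_ye_y^{\rm T}=O(1/\omega).$$
If $H_{jj}+H_{jj}^\dagger\preceq-I$, then $\|e^{H_{jj}t}\|^2\le e^{-t}$, and so
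$$W_{jj}=W_0(H_{jj})+O(1/\omega),\qquad \|W_0(H_{jj})\|\le1.\tag{9}$$

*Item 1.* Take $X$ from Lemma 4. Let $G$ be block diagonal, with $X-X_\star$ in the blocks $j>0$ and its complex conjugate in the others. This represents a real stabilizing gain. Equation (8) is now exact, so the loss is $2\nu\Delta_0(X)\le\lambda$.

We have $\hat V^{1/2}=\Gamma_k^{1/2}\otimes V_h^{1/2}+\Gamma_l^{1/2}\otimes V_v^{1/2}$ and $W_0(X)e_h=0$. By (9), $\Sigma$ is within $O(1/\omega)$ of the direct sum of
$$\Gamma_l\otimes\big(V_v^{1/2}W_0(X)V_v^{1/2}\big)$$
and its conjugate. The eigenvalues of this direct sum are at most $4\nu/l$, and at most $2dl$ of them exceed $4\delta$. Making the error at most $\delta$ gives (6).

*Item 2.* For large $\omega$, (8) gives $H_{jj}S_{jj}+S_{jj}H_{jj}^\dagger\preceq-V_0/2$. Since $S_{jj}\succeq0$, each $H_{jj}$ is Hurwitz and $S_{jj}\succeq S_0(H_{jj})/2$. Discarding the off-diagonal blocks of $S$, and then nonnegative terms, we obtain
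$$d\lambda\ge{\rm tr}(RGSG^\dagger)\ge\tfrac12\sum_{j>0}\Delta_0(H_{jj})-O(1/\omega).$$
Thus $\sum_{j>0}\Delta_0(H_{jj})\le5d\nu\lambda_0$.

Call $j>0$ *good* if $\Delta_0(H_{jj})\le20d\lambda_0$. At most $\nu/4$ indices fail to be good. Hence, in at least $\lceil k/2\rceil$ groups of $\Gamma_k$, at least half of the indices are good. By Lemma 4 and (9), each good index has $e_h^{\rm T}W_{jj}e_h\ge L^{-56}-O(1/\omega)$. For the other indices this quantity is nonnegative.

For each of these groups, form the unit vector $\sqrt{k/\nu}\sum_je_j\otimes e_h$, summing over the group. These vectors are orthonormal eigenvectors of $V$, with a common eigenvalue of at least $\nu/(2k)$. They are supported on disjoint sets of blocks. On their span, therefore,
$$\Sigma\succeq\frac\nu{2k}\Big(\frac{L^{-56}}2-O(1/\omega)\Big)I.$$
The min–max principle gives (7). ∎

### C. Optimality of the SDP Exponent

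**Theorem 3.** Fix $r\in(0,1]$, $\theta>0$, and a metric $F_n$ of order $r$ for each $n$. There is $\theta'>0$ with the following property. Unless P = NP, no polynomial-time algorithm returns, for all rational instances with $n$ sufficiently large, a stabilizing gain $K$ such that
$$\Delta(K)\le n^{\theta'}\lambda,\qquad F_n(\sigma(K))\le n^{-\theta}D(F_n)\,J_{F_n}(\lambda).$$
This holds even for instances with $B=I$ and one output. For the Schatten-$q$ metric and $\theta<|1-1/q|$, it is also NP-hard to estimate $J_F(\lambda)$ within a factor $n^{|1-1/q|-\theta}$.

*Proof.* Let $\nu$ be a power of two, $n=2d\nu$, $F=F_n$, and $\varphi(k)=F(\mathbf 1_k)/k$. We first show that the vectors $\mathbf 1_k/k$ with $k\mid\nu$ nearly attain the distortion.

Let $a\ge0$ be decreasing with unit sum. Every index $i\le n$ satisfies $k\le i\le2dk$ for some $k\mid\nu$. Hence
$$a\le\sum_{k\mid\nu}a_k\mathbf 1_{2dk}.$$
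Put $\chi=2d(1+\log_2\nu)$. Since $a_k\le1/k$, inequality (2) gives $F(a)\le\chi^{1/r}\max_{k\mid\nu}\varphi(k)$. Summing the entries instead shows that $ka_k\ge1/\chi$ for some $k\mid\nu$. Hence $F(a)\ge\chi^{-1}\min_{k\mid\nu}\varphi(k)$. It follows that some divisors $k,l$ of $\nu$ satisfy
$$\varphi(k)/\varphi(l)\ge D(F)/\chi^{1+1/r}.\tag{10}$$

Apply Proposition 1 with these $k,l$ and $\delta=n^{-\lceil1/r\rceil}$. By (2), $\delta F(\mathbf 1_n)\le F(\mathbf 1_1)\le\nu\varphi(l)$. Thus (6) implies
$$J_F(\lambda)\le5(2d+1)^{1/r}\nu\varphi(l).\tag{11}$$
Any gain satisfying (7), on the other hand, has
$$F(\sigma(K))\ge2^{-1/r}L^{-57}\nu\varphi(k).\tag{12}$$
By (10), the ratio of the right side of (12) to that of (11) is at least
$$D(F)/(d\log_2n)^{c_r},\tag{13}$$
where $c_r$ depends only on $r$.

Fix an integer $s>2c_r/\theta$, and let $\nu$ be the least power of two with $\nu\ge d^s$. For large formulas, (13) exceeds $n^{-\theta}D(F)$. Moreover, $n\le d^{s+2}$, so $n^{\theta'}\le d$ for $\theta'=1/(s+2)$.

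Suppose the stated algorithm exists. Run it on the instances for all pairs of divisors $k,l$ of $\nu$, and accept if some returned gain violates (7). This test takes polynomial time. Indeed, $W$ solves a rational Lyapunov equation, and $\Sigma-tI$ has the same inertia as $W-tV^{-1}$.

An unsatisfiable formula is never accepted, by Proposition 1. For a satisfiable formula and a pair satisfying (10), the approximation guarantee and (11) exclude (12). The returned gain then violates (7), and the formula is accepted. This decides 3SAT in polynomial time.

For Schatten metrics, take $(k,l)=(1,\nu)$ if $q>1$ and $(k,l)=(\nu,1)$ if $q<1$. The thresholds in (11) and (12) are then explicit. They separate the optimal values of satisfiable and unsatisfiable instances by more than the stated factor. ∎

The same instances settle the exponent for information leakage. If the adversary observes $y$ in white Gaussian noise of unit intensity, its mutual information with $x_0$ is $\mathcal I=\frac12\sum_i\log(1+\sigma_i)$.

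**Corollary 1.** Every feasible linear policy $\pi$ satisfies $\mathcal I(K_1)\le n\,\mathcal I(\pi)$. For every fixed $\theta\in(0,1)$, approximating the infimum of $\mathcal I$ over feasible static gains within a factor $n^{1-\theta}$ is NP-hard.

*Proof.* By Theorem 1, each $\sigma_j(K_1)$ is at most $\sum_i\sigma_i(\pi)$. Hence $1+\sigma_j(K_1)\le\prod_i(1+\sigma_i(\pi))$, which gives the first claim.

For the second, take $k=\nu$, $l=1$ and $\delta=1/n$ in Proposition 1. A satisfiable formula gives a feasible gain with $\mathcal I\le d\log(1+5\nu)+5/2$. For an unsatisfiable formula, every feasible gain has $\mathcal I\ge\nu L^{-57}/8$. The ratio exceeds $n^{1-\theta}$ when $\nu$ is a sufficiently large fixed power of $d$. ∎

**Remark 2.** The statement on estimating $J_F(\lambda)$ also limits lower bounds of the kind derived in [4]. For Schatten metrics, Theorem 1 gives a lower bound that is tight to within $O(n^{|1-1/q|})$. Unless P = NP, no polynomial-time computable bound achieves a smaller exponent.

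**Remark 3.** Theorem 3 determines the exponent, but not the constant $1/4$. Under the exponential time hypothesis, 3SAT has no $2^{o(M)}$-time algorithm [12]. Choosing $\nu=2^{\lceil\sqrt d\rceil}$ in (13) then replaces $n^\theta$ by a fixed power of $\log n$, for algorithms that respect the budget. We do not know whether this last factor can be removed.

## V. Examples

### A. Intuitive Example

Take $n=10$ and let $F$ be the largest eigenvalue. In Lemma 2, use vectors arbitrarily close to $\alpha=\mathbf 1_9$ and $\beta=(2,\frac12,\dots,\frac12)$, which satisfy $\alpha^{\rm T}\beta=\|\beta\|^2=6$.

In the limit of the construction, and in units of $\tau^2$, every feasible static gain leaves an eigenvalue of at least $4$. Uniform attenuation gives the nonzero spectrum $(4,\frac14,\dots,\frac14)$. The switching gain shifts effort toward the most exposed direction and gives $(1,\dots,1)$. The trace rises from $6$ to $9$, while the largest eigenvalue falls by a factor of $4$. By Theorem 1, no linear policy on any ten-state plant gains more than $(1+\sqrt{10})^2/4\approx4.33$.

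### B. Common Metrics

The table lists the resulting worst-case ratios. The last column holds for every fixed $\theta>0$ for which the ratio shown is at least one.

| Metric | Distortion | Ratio achieved by $K_1$ | Ratio that is NP-hard |
|---|---|---|---|
| Trace | $1$ | $1$ | none |
| Largest eigenvalue | $n$ | $(1+\sqrt n)^2/4$ | $n^{1-\theta}$ |
| Sum of the $j$ largest eigenvalues | $n/j$ | $(1+\sqrt{n/j})^2/4$ | $n^{1-\theta}/j$ |
| Schatten-$q$, fixed $q>1$ | $n^{1-1/q}$ | $(1/4+o(1))\,n^{1-1/q}$ | $n^{1-1/q-\theta}$ |
| Schatten-$q$, fixed $0<q<1$ | $n^{1/q-1}$ | $(1/4+o(1))\,n^{1/q-1}$ | $n^{1/q-1-\theta}$ |
| Mutual information | not applicable | $n$ | $n^{1-\theta}$ |
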